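# A Short Proof of the Coverage Expansions for Local Linear Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Chen & Qin (2002) expanded the coverage probability of the normal approximation interval based on an undersmoothed local linear estimator, and found a larger error near the boundary than in the interior. We derive both expansions by one self-contained argument, which conditions on the design and uses Fourier inversion and Taylor's formula. Besides the usual smoothness conditions, we assume a local twelfth moment, continuous third and fourth conditional moments, and a conditional density of the response that varies continuously with the covariate. The kernel may be any bounded symmetric density on $[-1,1]$. All coefficients are obtained explicitly. Four published coefficients and the published remainder need correction. That remainder is recovered under extra smoothness for a range of bandwidths containing the optimal orders.

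*Key words:* boundary effect, conditioning, coverage probability, Edgeworth expansion, local linear regression

## 1. Introduction

The bias and variance of the local linear smoother have the same orders at the boundary of the design as in its interior (Fan & Gijbels, 1996). Chen & Qin (2002) showed that this property does not extend to the coverage of the interval built from its asymptotic variance. With sample size $n$ and bandwidth $h$, the coverage error has terms of orders $nh^5$, $h^2$ and $(nh)^{-1}$ in the interior, but $h$ takes the place of $h^2$ near the boundary. Earlier expansions for other smoothers are due to Hall (1992a) and Neumann (1995). Calonico, Cattaneo & Farrell (2018, 2022) studied a different interval, based on a fixed-sample variance estimator, for which the term of order $h$ disappears. Their second paper also covers the uniform kernel.

Chen & Qin approximate the Studentized estimator by a polynomial in six kernel averages and compute its first four cumulants. They justify the result through a six-dimensional Edgeworth expansion, a lemma of Bhattacharya & Ghosh (1978) and the transformation theorem of Skovgaard (1981). The boundary needs a second calculation, in which one coefficient is left unevaluated.

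In this paper we give a simpler proof, under conditions (i)–(vi) below. Given the design, the smoother is exactly linear, and each one-sided coverage event is a half-space perturbed by a layer of thickness $(nh)^{-1}$. The half-space involves only the cumulants of a scalar sum of independent variables, and the layer only a normal approximation. Averaging over the design is then a second-order Taylor expansion. No cumulant of a non-linear statistic is computed, no Cramér condition for the design is needed, and no Edgeworth or transformation theorem is quoted. The interior and the boundary differ only in a final deterministic step.

The ingredients have precedents. Hall (1992a) and Neumann (1995) treat the design as fixed. For self-normalized sums, Hall (1987) and Beckedorf & Rohde (2022) expand conditionally and then average, and the latter also add a small normal variable to obtain a density. Direct treatment of the event defined by Student's statistic goes back to Chung (1946), and Das (2026) compares such events with their tangent approximations. Our Fourier estimates are classical (Bhattacharya & Ranga Rao, 1976). We also use the identity behind the theorem of Scheffé (1947) and the point-mass derivatives of von Mises (1947).

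Section 2 defines the interval. Section 3 states the expansions and compares them with the published ones. Section 4 contains the proofs.

## 2. Confidence intervals

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,\infty)$. Write
$$m(s)=E(Y\mid X=s),\qquad V_j(s)=E[\{Y-m(s)\}^j\mid X=s],\qquad V=V_2 .$$
The point of estimation $x\ge0$ may depend on $n$, provided $x\to x_0$. This covers both a fixed point and a fixed multiple of $h$. We assume:

(i) $K$ is a bounded symmetric probability density vanishing outside $[-1,1]$;

(ii) $h\to0$ and $nh\to\infty$;

(iii) $f$, $m$ and $V$ are twice continuously differentiable near $x_0$ in $[0,\infty)$, with $f(x_0)>0$ and $V(x_0)>0$.

Put
$$u_i=(x-X_i)/h,\qquad c=\min(x/h,1),\qquad \delta=\{nhf(x)\}^{-1/2},\qquad \xi(u)=(1,u)^\top .$$
Integrals of kernel functions are over $[-1,c]$, and sums over observations are restricted to $u_i\in[-1,c]$. For a measure $Q$ on $[-1,c]$, write $Qg=\int g\,dQ$ and
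$$\ell_Q(u)=\xi(0)^\top\{Q(K\xi\xi^\top)\}^{-1}\xi(u)K(u),\quad\text{so that}\quad Q\ell_Q=1,\quad Q(u\ell_Q)=0. \tag{1}$$
We use three measures. The measure $Q_n$ has mass $\delta^2$ at each $u_i$. Its mean $Q_h$ has density $f(x-hu)/f(x)$. Finally, $Q_0$ is Lebesgue measure. Let
$$\ell=\ell_{Q_0},\qquad k=K\Big/\!\int K,\qquad v=\int\ell^2,\qquad b=\int u^2\ell .$$

The local linear smoother and the estimators of $f(x)$ and $V(x)$ are
$$\hat m=\delta^2\sum\ell_{Q_n}(u_i)Y_i,\qquad \hat f=\frac1{nh}\sum k(u_i),\qquad \hat V=\frac{\sum k(u_i)(Y_i-\hat m)^2}{\sum k(u_i)} .$$
The factor $\delta^2$ cancels in $\hat m$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, fix $\alpha\in(0,1)$, and put $z=\Phi^{-1}\{(1+\alpha)/2\}$. The interval of Chen & Qin is
$$I_\alpha=\hat m\pm z\{v\hat V/(nh\hat f)\}^{1/2},$$
defined arbitrarily when a denominator vanishes. It covers $m(x)$ when $|T_n|\le z$, where
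$$T_n=\{nh\hat f/(v\hat V)\}^{1/2}\{\hat m-m(x)\}.$$

## 3. Coverage accuracy

The expansions require three more conditions:

(iv) $nh^5\to0$;

(v) $E\{Y^{12}I(|X-x|\le h)\}=O(h)$, and $V_3$ and $V_4$ are continuous at $x_0$;

(vi) for $s$ near $x_0$, $Y$ has a density $f(\cdot\mid s)$ given $X=s$, and $f(\cdot\mid s)\to f(\cdot\mid x_0)$ in $L^1$ as $s\to x_0$.

Conditions (v) and (vi) make explicit the local regularity that Chen & Qin use without listing it. They expand the local moments in terms of $V_j(x)$ after their equation (3), and they replace $f(\cdot\mid x-hu)$ by $f(\cdot\mid x)$ in their equation (21). Their unconditional fifteenth moment gives the bound in (v) at almost every fixed $x$, by Lebesgue's differentiation theorem. At a prescribed point it does not even keep $V_4$ bounded. We do not need their condition $nh/\log n\to\infty$, or their positivity, differentiability and linear independence conditions on $K$.

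Explicit rates for the remainders use an optional condition:

(vii) $f''$, $V''$, $m'''$, $V_3$ and $V_4$ exist and are Lipschitz near $x_0$.

We now define the coefficients. Let $H_j$ be the Hermite polynomials, so that $\phi^{(j)}=(-1)^jH_j\phi$. For a parameter $\theta=(\rho,\omega,\nu,\gamma,\eta,\kappa)$, and with $H_j=H_j(\tau)$, put
$$
\begin{aligned}
\pi_1(y,\tau)&=\tfrac12y\rho H_1-\tfrac16\gamma H_2,\\
\pi_2(y,\tau)&=\tfrac18y^2\omega H_1-\tfrac14y\eta H_2+(\tfrac1{24}\kappa+\tfrac18y^2\rho^2)H_3-\tfrac1{12}y\rho\gamma H_4+\tfrac1{72}\gamma^2H_5\\
&\quad+\tfrac18y(\omega+\rho^2H_2-4\nu\tau^2).
\end{aligned}\tag{2}
$$
With $s_j=V_j(x)/V(x)^{j/2}$ and $\bar\ell=\ell/\sqrt v$, the value of $\theta$ in this section is
$$
\begin{aligned}
\rho&=s_3\int\bar\ell k, & \omega&=(s_4-1)\int k^2, & \nu&=v-2\int k\ell,\\
\gamma&=s_3\int\bar\ell^3, & \eta&=(s_4-1)\int\bar\ell^2k, & \kappa&=(s_4-3)\int\bar\ell^4.
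\end{aligned}\tag{3}
$$
The randomness of the design enters through $M(u,w)=\xi(u)^\top(\int K\xi\xi^\top)^{-1}\xi(w)K(w)$. Let
$$M_0(u)=M(u,u),\qquad M_1(u)=\int M(u,w)\ell(w)\,dw,\qquad M_2(u)=\int M^2(u,w)\,dw,$$
$$\psi_1=k+\ell(\ell-2M_1)/v,\qquad \psi_2=\ell\{k(\ell-2M_1)+\ell M_2+2M_0(M_1-\ell)\}/v .$$
Finally, set
$$
\begin{aligned}
c_0&=\tfrac12b\,m''(x)\{vV(x)\}^{-1/2},\qquad c_1=\phi(z)\{\tfrac13\gamma H_3(z)-z\rho H_2(z)\},\\
c_2&=\phi(z)\Big\{2\pi_2(z,z)+z\int\psi_2+\tfrac14H_3(z)\int\psi_1^2\Big\},\\
R_n&=(nh)^{1/2}h^4+(nh)^{-1/2}h^2+(nh)^{-3/2}.
\end{aligned}
$$
Below, $f$, $m$, $V$ and their derivatives are evaluated at $x$ when no argument is shown. We write $f_1=f'/f$ and $F_j=(fV)^{(j)}/(fV)$.

**Theorem 1.** *Assume* (i)–(vi) *and $x\ge h$. Then*
$$P\{m(x)\in I_\alpha\}=\alpha-\{b_1nh^5+b_2h^2+b_3(nh)^{-1}\}+o\{nh^5+h^2+(nh)^{-1}\},$$
*where $b_1=z\phi(z)fc_0^2$, $b_2=z\phi(z)\Lambda+c_0c_1$, $b_3=c_2/f$ and*
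$$\Lambda=b\{2f_1^2-\tfrac12F_2-(m')^2/V\}+v^{-1}(f_1^2-2f_1F_1+\tfrac12F_2)\int u^2K^2 .$$
*If* (vii) *also holds, the remainder is $O\{R_n+(nh^5)^2\}$.*

The first part of $b_2$ comes from the error in the asymptotic variance. The second is an interaction between bias and skewness. Near the boundary the variance error is larger.

**Theorem 2.** *Assume* (i)–(vi) *and $0\le x<h$. Then*
$$P\{m(x)\in I_\alpha\}=\alpha-\{d_1nh^5+d_2h+d_3(nh)^{-1}\}+o\{nh^5+h+(nh)^{-1}\},$$
*where $d_1=z\phi(z)fc_0^2$, $d_3=c_2/f$ and*
$$d_2=-z\phi(z)\Big\{\frac{f'}f\int u\psi_1+\frac{V'}V\int u(\bar\ell^2-k)\Big\}.$$
*If* (vii) *also holds, the remainder is $O\{R_n+(nh^5+h)^2\}$.*

For the uniform kernel at $x=0$ we have $k=1$, $\ell=M_1=4+6u$ and $v=4$. Hence $d_2=\frac14z\phi(z)(f'/f-V'/V)$, so the term of order $h$ is present in general.

Both theorems come from one formula in which the bias and the variance are left unexpanded. Put
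$$\tilde m(u)=\{m(x-hu)-m(x)\}/V(x)^{1/2},\qquad \tilde V(u)=V(x-hu)/V(x),$$
and define the following functionals of $Q$:
$$\mu=Q(\ell_Q\tilde m),\quad \sigma^2=Q(\ell_Q^2\tilde V),\quad q=Q[k\{\tilde V+(\tilde m-\mu)^2\}],\quad \lambda=\frac{\sigma^2(Qk)^2}{vq},\quad B=\frac{\mu}{\delta\sigma}. \tag{4}$$
Here $B$ is the standardized bias, and $\lambda$ compares the variance of the smoother with the variance that the interval uses. Let $\lambda_h$ and $B_h$ be their values at $Q_h$, and let
$$G(\lambda,B)=\Phi(z\lambda^{-1/2}-B)-\Phi(-z\lambda^{-1/2}-B),\qquad \Omega_n=\max_{j=3,4}\ \sup_{s\ge0,\,|s-x|\le h}|V_j(s)-V_j(x)|.$$

**Proposition 1.** *Under* (i)–(vi), *in the interior and near the boundary,*
$$P\{m(x)\in I_\alpha\}=G(\lambda_h,B_h)-c_1\delta B_h-c_2\delta^2+O\{R_n+(h^2+\delta^2)\Omega_n\}. \tag{5}$$
*If $V_3$ and $V_4$ are Lipschitz near $x_0$, the remainder is $O(R_n)$.*

Our theorems differ from the published statements in the remainder and in some coefficients.

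Chen & Qin state both theorems with remainder $O(R_n)$, which is false in general. Take normal errors, locally constant $f$ and $V$, $m(s)=s^2$, a fixed $x\ge0$, and $nh^5=1/\log n$. Then $B_h^2$ is a constant multiple of $1/\log n$, non-zero when $b\ne0$. Up to a negative power of $n$, the right side of (5) is
$$G(1,B_h)=\alpha-z\phi(z)B_h^2-\tfrac1{12}H_3(z)\phi(z)B_h^4+O(B_h^6).$$
The term in $B_h^4$ is much larger than $R_n$ unless $z^2=3$. Next take $h=n^{-1/3}$ in the same model, so that $R_n\asymp n^{-1}$. At an interior point, $m(s)=s^2+|s-x|^{5/2}$ produces a term of order $n^{-5/6}$, so smoothness beyond (iii) is needed for the rate. At $x=0$, $m(s)=s$ produces a term of order $h^2$. Such a term appears in their proof of theorem 2, but not in its statement.

Under (vii), our remainders do reduce to $O(R_n)$ when $h=O(n^{-3/11})$ in theorem 1 and when $h=O(n^{-3/7})$ in theorem 2. These ranges contain the orders $n^{-1/3}$ and $n^{-1/2}$ that balance the leading terms. The resulting coverage errors are $O(n^{-2/3})$ and $O(n^{-1/2})$, as Chen & Qin concluded.

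Our $b_1$ agrees with theirs, and they do not evaluate $d_3$. The other four coefficients differ, and some of the discrepancies are visible directly. Their $d_1$ is odd in $m$, although coverage is invariant under $Y\mapsto-Y$. Their $b_2$ increases with $(m')^2$, although a linear trend leaves $\hat m-m(x)$ unchanged and inflates $\hat V$ on average.

## 4. Proofs

Throughout, $n$ is large and $C$ denotes a positive constant, which may change but does not depend on $n$ or the design. Put $\beta=h^2/\delta$, which tends to zero by (iv). Then
$$R_n\asymp\delta\beta^2+\delta^2\beta+\delta^3,\qquad h^3+h\delta^2=O(R_n). \tag{6}$$
The second relation follows from $2h^3\le h^4/\delta+h^2\delta$ and $2h\delta^2\le h^2\delta+\delta^3$.

The conditional distribution of $T_n$ will be obtained from the following lemma.

**Lemma 1.** *Let $Z=\sum\zeta_i$ be a finite sum of independent centred vectors in $\mathbb R^3$. Let $0<\delta\le\varepsilon$, and suppose that*
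$$\sum E|\zeta_i|^2\le C,\qquad \sum E|\zeta_i|^6\le\varepsilon^4,\qquad |Ee^{\mathrm it^\top Z}|\le\exp\{-C^{-1}\min(|t|^2,\delta^{-2})\}\ \text{ for all }t. \tag{7}$$
*Let $A$, $W$ and $L$ be linear forms in $Z$ with coefficients bounded by $C$, and let $EA^2=1$. In* (2) *take*
$$\theta=\big(E(AW),\ EW^2,\ E(AL),\ \delta^{-1}EA^3,\ \delta^{-1}E(A^2W),\ \delta^{-2}(EA^4-3)\big).$$
*Then, for $|y|,|B|\le C$ and $\tau=y-B$,*
$$P\Big\{\frac{A+B}{(1+\delta W+\delta^2AL)^{1/2}}\le y\Big\}=\Phi(\tau)+\{\delta\pi_1(y,\tau)-\delta^2\pi_2(y,\tau)\}\phi(\tau)+O(\varepsilon^3). \tag{8}$$
*The same holds with strict inequality. The implied constant depends only on $C$, and the ratio may be given any value where it is undefined.*

*Proof of lemma 1.* Hölder's inequality gives $\sum E|\zeta_i|^j=O(\varepsilon^{j-2})$ for $2\le j\le6$. So the $j$th cumulant $\kappa_j(t)$ of $t^\top Z$ is $O(\varepsilon^{j-2}|t|^j)$. In particular, the corrections in (8) are $O(\varepsilon+\varepsilon^2)$, and we may assume that $\varepsilon$ is small. Letting $t\to0$ in (7) shows that $\kappa_2(t)\ge2|t|^2/C$.

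*A density.* Let $Z^*=Z+\varepsilon^4N$, where $N$ is an independent standard normal vector, and let $p$ be the density of $Z^*$. Put $U(t)=\sum_{j=3}^5\mathrm i^j\kappa_j(t)/j!$, and let $\tilde p$ have Fourier transform
$$e^{-\kappa_2/2}(1+U+U^2/2+U^3/6). \tag{9}$$
Then $\int\tilde p=1$. Moreover $\tilde p=\varphi\,(1+\varepsilon\Pi)$, where $\varphi$ is the centred normal density with the covariance of $Z$, and $\Pi$ is a real polynomial of bounded degree with bounded coefficients.

Let $\mathcal B$ be the ball of radius $\varepsilon^{-1/3}$ about the origin. For $t\in\mathcal B$ we have $E(t^\top\zeta_i)^2\le\varepsilon^{2/3}$, so the characteristic function of each summand is close to 1. Taylor expansion of their logarithms gives
$$\log Ee^{\mathrm it^\top Z}=-\kappa_2(t)/2+U(t)+O(\varepsilon^4|t|^6),\qquad U(t)=O(\varepsilon|t|^3)=O(1).$$
On $\mathcal B$, the characteristic function of $Z^*$ therefore differs from (9) by $O\{\varepsilon^4(1+|t|)^{12}e^{-\kappa_2(t)/2}\}$. Outside $\mathcal B$ its modulus is at most
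$$e^{-|t|^2/C}+e^{-1/(C\varepsilon^2)}e^{-\varepsilon^8|t|^2/2},$$
by (7). This bound and the modulus of (9) both have integral $O(\varepsilon^4)$ outside $\mathcal B$. Fourier inversion yields $\sup|p-\tilde p|=O(\varepsilon^4)$. Since $p\ge0$ and both functions have integral 1,
$$\int|p-\tilde p|=2\int(\tilde p-p)_+\le O(\varepsilon^4)\operatorname{vol}(\mathcal B)+2\int_{\mathcal B^c}|\tilde p|=O(\varepsilon^3). \tag{10}$$

*The event.* Define a linear form and a quadratic form on $\mathbb R^3$ by
$$S=A-\tfrac12\delta yW,\qquad J=y(\tfrac12AL-\tfrac18W^2).$$
Use coordinates $(s,w)\in\mathbb R\times\mathbb R^2$, where $s$ is the value of $S$ and $w$ is the orthogonal projection on its null space. As $\operatorname{var}S=1+O(\delta)$, this change of coordinates and its inverse are bounded. From now on densities are expressed in these coordinates.

By (10), outside an event of probability $O(\varepsilon^3)$ we have $Z^*\in\mathcal B$ and $|Z-Z^*|\le\varepsilon^3$. Expanding the square root then turns the inequality in (8) into
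$$s-\tau\le\delta^2J(s,w)+O\{\varepsilon^3(1+|s|+|w|)^3\},$$
where $(s,w)$ are the coordinates of $Z^*$. The right side is $O(\varepsilon^{4/3})$, so its value matters only when $|s-\tau|\le\varepsilon$. In that case $J(s,w)=J(\tau,w)+O\{\varepsilon(1+|w|)\}$. Apart from the exceptional event, the event in (8) and its strict version therefore lie between the two events
$$s\le\tau+\Theta_\pm(w),\qquad \Theta_\pm(w)=\delta^2J(\tau,w)\pm C'\varepsilon^3(1+|w|)^3,$$
for a sufficiently large $C'$.

Both $\tilde p$ and $\partial_s\tilde p$ have Gaussian decay in $w$, uniformly in $s$. By (10) and Taylor's formula in $s$, each of the two events has probability
$$\int_{s\le\tau}\tilde p+\delta^2\int J(\tau,w)\varphi(\tau,w)\,dw+O(\varepsilon^3). \tag{11}$$

*The half-space.* Let $1+a$, $\kappa_3$ and $\kappa_4$ be the second, third and fourth cumulants of $S$. By multilinearity,
$$a=-\delta y\rho+\tfrac14\delta^2y^2\omega,\qquad \kappa_3=\delta\gamma-\tfrac32\delta^2y\eta+O(\varepsilon^3),\qquad \kappa_4=\delta^2\kappa+O(\varepsilon^3).$$
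The $s$-marginal of $\tilde p$ has as its transform the restriction of (9) to the direction of $S$. With $\partial=d/d\tau$, the first integral in (11) is thus
$$(1-\tfrac16\kappa_3\partial^3+\tfrac1{24}\kappa_4\partial^4+\tfrac1{72}\kappa_3^2\partial^6)\,\Phi\{\tau(1+a)^{-1/2}\}+O(\varepsilon^3).$$
Taylor's formula in $a$ gives
$$\Phi\{\tau(1+a)^{-1/2}\}=(1+\tfrac12a\partial^2+\tfrac18a^2\partial^4)\Phi(\tau)+O(|a|^3), \tag{12}$$
and likewise for the derivatives in $\tau$. So the integral equals
$$\Phi(\tau)-\phi(\tau)\{\tfrac12aH_1+\tfrac16\kappa_3H_2+(\tfrac1{24}\kappa_4+\tfrac18a^2)H_3+\tfrac1{12}a\kappa_3H_4+\tfrac1{72}\kappa_3^2H_5\}+O(\varepsilon^3).$$
Substituting the cumulants gives $\pi_1$ and the first line of $\pi_2$ in (2).

*The layer.* The second integral in (11) is the density of $S$ at $\tau$ times $E(J\mid S=\tau)$, both under the normal law $\varphi$. Replacing $S$ by $A$ changes it by $O(\delta)$. Under this law,
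$$E(AL\mid A=\tau)=\nu\tau^2,\qquad E(W^2\mid A=\tau)=\omega+\rho^2H_2(\tau).$$
This gives the second line of $\pi_2$ and proves (8). ∎

As a check, $B=0$, $\rho=\gamma$, $\omega=\eta=\kappa+2$ and $\nu=-1$ give the known expansion for Student's statistic (Hall, 1992b, ch. 2).

*Proof of proposition 1.* Replacing $Y$ by $\{Y-m(x)\}/V(x)^{1/2}$ leaves $T_n$ unchanged. We do so, and then $Y_i$ has conditional mean $\tilde m(u_i)=O(h)$ and conditional variance $\tilde V(u_i)=1+O(h)$.

*Step 1: regular designs.* The function $m^*(u)=h^{-2}\{\tilde m(u)-u\tilde m'(0)\}$ is bounded, and $\mu=h^2Q(\ell_Qm^*)$ by (1). Let $g$ be the vector of all products of $u^jK^l$, $0\le j,l\le4$, with one of $1$, $\tilde V$, $\tilde m$, $\tilde m^2$ and $m^*$. Put $D=|Q_ng-Q_hg|$.

The vector $\delta^{-2}Q_ng$ is a sum of $n$ independent bounded vectors, each non-zero with probability $O(h)$. Hence
$$ED^4=O(\delta^4),\qquad \operatorname{cov}(Q_ng)=\delta^2\Big\{\int gg^\top+O(h)\Big\}. \tag{13}$$

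The matrices $\int K\xi\xi^\top$ and $\int K^2\xi\xi^\top$ dominate their positive definite values at $c=0$, and $v\ge1/2$ because $\int\ell=1$. Also $Q_hg=Q_0g+O(h)$. We can therefore fix $D_0>0$ so that the following hold whenever $|Qg-Q_hg|\le D_0$:

- $Q(K\xi\xi^\top)$ and $Q(K^2\xi\xi^\top)$ are uniformly positive definite;
- $\sigma$, $q$ and $\lambda$ are bounded away from zero;
- $\lambda$ and $B/\beta=Q(\ell_Qm^*)/\sigma$ are smooth functions of the vector $Qg$, bounded together with their first three derivatives.

Call the design regular if $D\le D_0$. By (13), the other designs have total probability $O(\delta^4)$. In steps 2–4 we condition on a regular design and evaluate the functionals (4) at $Q_n$. Then
$$\lambda-\lambda_h=O(D),\qquad \lambda_h=1+O(h),\qquad B-B_h=O(\beta D),\qquad B_h=O(\beta). \tag{14}$$

*Step 2: an exact form for $T_n$.* Put $e_i=Y_i-\tilde m(u_i)$ and $r=\tilde m-\mu=O(h)$. Define $A$, $W$ and $L$ by
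$$
\begin{aligned}
\sigma A&=\delta\sum\ell_{Q_n}(u_i)e_i,\\
qW&=\delta\sum k(u_i)\{e_i^2-\tilde V(u_i)+2r(u_i)e_i\}-2\sigma Q_n(kr)A,\\
qL&=\sigma^2(Q_nk)A-2\sigma\delta\sum k(u_i)e_i .
\end{aligned}
$$
Then $EA^2=1$, $\hat m=\delta\sigma(A+B)$ and $Y_i-\hat m=e_i+r(u_i)-\delta\sigma A$. Squaring and summing gives
$$\delta^2\sum k(u_i)(Y_i-\hat m)^2=q(1+\delta W+\delta^2AL).$$
Since $\hat f=f(x)Q_nk$, it follows that
$$T_n=\lambda^{1/2}\,\frac{A+B}{(1+\delta W+\delta^2AL)^{1/2}}. \tag{15}$$
Here $A$, $W$ and $L$ are linear forms with bounded coefficients in $Z=\sum\zeta_i$, where $\zeta_i$ is $\delta K(u_i)(Y_i,u_iY_i,Y_i^2)^\top$ minus its conditional mean.

*Step 3: the conditions of lemma 1.* The first condition in (7) holds because $V_4$ and $Q_n1$ are bounded. The second holds with
$$\varepsilon^4=\delta^4+\sum E(|\zeta_i|^6\mid X_i).$$
By (v), the unconditional mean of $\varepsilon^4$ is $\delta^4+O(nh\delta^6)=O(\delta^4)$. Hence $E\varepsilon^3=O(\delta^3)$.

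For the third condition, let $\chi_i(a)=E\{\exp(\mathrm ia_1Y_i+\mathrm ia_2Y_i^2)\mid X_i\}$ for $a\in\mathbb R^2$. By (vi) and the continuity of translation and scaling in $L^1$, these functions converge, uniformly in $i$ and $a$, to the corresponding function $\chi$ of a fixed density. For $a\ne0$ the variable $a_1Y+a_2Y^2$ has no atoms under this density, so $|\chi(a)|<1$.

Also $\chi(a)\to0$ as $|a|\to\infty$. Since step functions are dense in $L^1$, it suffices to check this for the integral of $\exp(\mathrm ia_1y+\mathrm ia_2y^2)$ over a bounded interval. That integral is $O(|a_2|^{-1/2})$ uniformly in $a_1$, by completing the square. For bounded $a_2$ it is $O(|a_1|^{-1})$, by integration by parts.

Thus $1-|\chi_i(a)|^2\ge1/C$ for $|a|\ge1$. The inequality $1-\cos2y\le4(1-\cos y)$, applied to the symmetrized variable, gives $1-|\chi_i(2a)|^2\le4\{1-|\chi_i(a)|^2\}$. Iterating it, we obtain
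$$|\chi_i(a)|\le\exp\{-C^{-1}\min(|a|^2,1)\}\quad\text{for all }a .$$
Now $|Ee^{\mathrm it^\top Z}|=\prod|\chi_i(a^{(i)})|$, where $a^{(i)}=\delta K(u_i)(t_1+t_2u_i,\,t_3)$. We have $|a^{(i)}|\le C\delta|t|$ and
$$\sum|a^{(i)}|^2=Q_n[K^2\{(t_1+t_2u)^2+t_3^2\}]\ge|t|^2/C .$$
Therefore
$$\sum\min(|a^{(i)}|^2,1)\ge\frac{\sum|a^{(i)}|^2}{\max(1,\max_i|a^{(i)}|^2)}\ge C^{-1}\min(|t|^2,\delta^{-2}),$$
which completes the verification of (7).

*Step 4: the conditional coverage.* The $i$th summands of $A/\delta$, $W/\delta$ and $L/\delta$ are
$$\bar\ell(u_i)e_i,\qquad k(u_i)\{e_i^2-\tilde V(u_i)\},\qquad \sqrt v\,(\ell-2k)(u_i)e_i,$$
up to errors $O(D+h)$ in the coefficients of $e_i$ and $e_i^2-\tilde V(u_i)$. Cumulants add over $i$, so the parameter $\theta$ of lemma 1 equals (3) up to $O(D+h+\Omega_n)$.

In view of (15), apply (8) at $y=z\lambda^{-1/2}=z+O(D+h)$, and subtract its strict version at $-y$. Under $(y,\tau)\mapsto(-y,-\tau)$, the polynomial $\pi_1$ is even and $\pi_2$ is odd. The conditional coverage is therefore
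$$G(\lambda,B)-2\delta B\,\partial_\tau\{\pi_1(y,\tau)\phi(\tau)\}\big|_{\tau=y}-2\delta^2\pi_2(y,y)\phi(y)+O(\delta\beta^2+\delta^2\beta+\varepsilon^3).$$

Since $G$ is even in $B$, the difference $G(\lambda,B)-G(\lambda,0)$ has derivative $O(B^2)$ in $\lambda$ and $O(|B|)$ in $B$. Write $\Psi(Q)=G\{\lambda(Q),0\}$. By (14), the conditional coverage becomes
$$
\begin{aligned}
&G(\lambda_h,B_h)+\Psi(Q_n)-\Psi(Q_h)-c_1\delta B_h-2\delta^2\pi_2(z,z)\phi(z)\\
&\qquad+O\{R_n+\varepsilon^3+\beta^2D+(h^2+\delta^2)(D+h+\Omega_n)\},
\end{aligned}\tag{16}
$$
with $\theta$ now given by (3). By (6), (13) and step 3, the error term has mean $O\{R_n+(h^2+\delta^2)\Omega_n\}$.

*Step 5: averaging over the design.* Regard $\Psi$ as a function of $Qg$, and expand it to second order at $Q_hg$, where its Hessian is $\Psi''$. The linear term has mean zero. By (13), removing the irregular designs changes the means of the linear and quadratic terms by $O(\delta^4)$. Hence
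$$E[\{\Psi(Q_n)-\Psi(Q_h)\}I(D\le D_0)]=\tfrac12\delta^2\int g(u)^\top\Psi''g(u)\,du+O(\delta^3+h\delta^2). \tag{17}$$
The integrand is the second derivative at $t=0$ of $\Psi(Q_h+t\Delta_u)$, where $\Delta_u$ is a unit mass at $u$. It changes by $O(h)$ if we replace $Q_h$, $\tilde V$ and $\tilde m$ by $Q_0$, 1 and 0. After this replacement, $\lambda(Q)=(Qk)\,Q(\ell_Q^2)/v$.

For $Q=Q_0+t\Delta_u$, the formula for the inverse of a rank-one update gives
$$\ell_Q(w)=\ell(w)-\frac{t\ell(u)M(u,w)}{1+tM_0(u)} .$$
With all functions on the right evaluated at $u$, it follows that $Qk=1+tk$ and
$$Q(\ell_Q^2)=v-\frac{2t\ell M_1}{1+tM_0}+\frac{t\ell^2+t^2\ell^2M_2}{(1+tM_0)^2}.$$
Multiplying these, we find
$$\lambda(Q_0+t\Delta_u)=1+t\psi_1(u)+t^2\psi_2(u)+O(|t|^3). \tag{18}$$
By (12), $G(1+a,0)=\alpha-\phi(z)\{za+\frac14H_3(z)a^2\}+O(|a|^3)$. So (17) equals
$$-\delta^2\phi(z)\int\{z\psi_2+\tfrac14H_3(z)\psi_1^2\}+O(R_n).$$
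Taking expectations in (16) proves (5). If $V_3$ and $V_4$ are Lipschitz, then $\Omega_n=O(h)$, and the last assertion follows from (6). ∎

*Proof of theorem 1.* We have $R_n=(nh)^{-1/2}\{nh^5+h^2+(nh)^{-1}\}$ and $\Omega_n\to0$, so the remainder in (5) is small enough for both theorems. Taylor's formula gives
$$G(\lambda_h,B_h)=\alpha-z\phi(z)(\lambda_h-1+B_h^2)+O\{(\lambda_h-1)^2+B_h^4\}. \tag{19}$$
Since $m^*(u)=\frac12u^2m''V^{-1/2}+o(1)$ uniformly, we also have, for every $c$,
$$\delta B_h=h^2\{c_0+o(1)\},\qquad B_h^2=nh^5\{fc_0^2+o(1)\}. \tag{20}$$
It remains to expand $\lambda_h$.

Let $c=1$, so that $k=\ell=K$, and put $\Gamma_j=Q_h(u^jK)$. By symmetry, $\Gamma_0=1+O(h^2)$, $\Gamma_1=-hbf_1+o(h^2)$ and $\Gamma_2=b+O(h^2)$. Thus
$$\Gamma_0\,\ell_{Q_h}(u)=K(u)\frac{1-u\Gamma_1/\Gamma_2}{1-\Gamma_1^2/(\Gamma_0\Gamma_2)}=K(u)\{1+hf_1u+h^2bf_1^2+o(h^2)\}. \tag{21}$$
The measure $\tilde V\,dQ_h$ has density $1-hF_1u+\frac12h^2F_2u^2+o(h^2)$. At $Q_h$, therefore,
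$$
\begin{aligned}
\Gamma_0^2\sigma^2&=v(1+2h^2bf_1^2)+h^2(f_1^2-2f_1F_1+\tfrac12F_2)\int u^2K^2+o(h^2),\\
q&=1+h^2b\{\tfrac12F_2+(m')^2/V\}+o(h^2).
\end{aligned}
$$
Hence $\lambda_h=1+\Lambda h^2+o(h^2)$. Together with (5), (19) and (20), this proves the expansion.

Under (vii), each $o(h^2)$ in the calculation of $\lambda_h$ is $O(h^3)=O(R_n)$. Furthermore,
$$m^*(u)=(\tfrac12m''u^2-\tfrac16hm'''u^3)V^{-1/2}+O(h^2).$$
By (21), $\ell_{Q_h}\,dQ_h$ has density $K+O(h^2)$, and $\sigma^2=v+O(h^2)$. As $\int u^3K=0$, the terms $o(1)$ in (20) are $O(h^2)$. They contribute $O(h^4+\delta\beta^3)=O(R_n)$. The error in (19) is $O\{h^4+(nh^5)^2\}$, which gives the stated remainder. ∎

*Proof of theorem 2.* The density of $Q_h$ is $1-huf'/f+O(h^2)$. Also $\tilde V=1-huV'/V+O(h^2)$ and $(\tilde m-\mu)^2=O(h^2)$. Since $\lambda$ is a smooth function of $Qg$, the first-order effects of the changes in the measure and in $\tilde V$ add.

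By (18), the change of measure contributes $-h(f'/f)\int u\psi_1$. At $Q_0$ with $\tilde m=0$ we have $\lambda=\int\bar\ell^2\tilde V\big/\int k\tilde V$, so the change in $\tilde V$ contributes $-h(V'/V)\int u(\bar\ell^2-k)$. Hence
$$z\phi(z)(\lambda_h-1)=d_2h+O(h^2).$$
Insert this, (19) and (20) in (5), and note that $c_1\delta B_h=O(h^2)$. This proves the expansion.

Under (vii), the terms $o(1)$ in (20) are $O(h)$. The total remainder is then $O\{R_n+h^2+nh^6+(nh^5)^2\}$, as stated. ∎
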